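# An *n*-th Root Law for Window Selection with Unlabeled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bias windowing learns one theory per window from a single training set and uses unlabeled data to choose among these theories. Its guarantee is a factor of about 3, under assumptions that the learner cannot check. We determine what is possible without them, for two classes and independent examples. Suppose that the best of $n$ theories, produced by an arbitrary known procedure, has expected error at most $\delta$. For all sufficiently large samples, the optimal guarantee for the selected theory is $\delta^{1/n}$, up to a factor polylogarithmic in $1/\delta$. The lower bound is attained by greedy rule learning with window-dependent tie-breaking. The upper bound uses no additional labels, but is not computationally efficient. For the original windowing algorithm with constant-free rules, we show that on an $h\times h$ lattice every selection criterion can be forced to lose a factor $\Omega(2^h/\sqrt h)$, however ties are broken.

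## 1 INTRODUCTION

A learner that tries several representation biases must eventually commit to one. In the bias windowing model of Koriche [7], each bias limits the number of variables and literals in a rule. Every window yields a theory, and the final choice is made with the help of unlabeled examples. The attraction is that all labels remain available for learning.

Two kinds of guarantee are usual for such a choice. The first comes from validation, which compares the outcome with theories trained on fewer examples. These can be much worse than the theories trained on the whole sample. The second comes from the metric-based method of Schuurmans and Southey [10], on which Theorem 5 of [7] rests. It compares the selected theory with the best one actually generated, and the factor is 2 plus a ratio of training errors. However, it assumes that the selected window is at least as large as the best one, and that the adjusted training error of the best theory does not exceed its true error. It therefore says nothing about underfitting or about incomparable windows.

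Several results bear on whether these assumptions can be removed. Kearns et al. [6] proved limitations of penalty-based selection, and Kääriäinen [4] combined cross-validation with unlabeled data to obtain error bounds for selection. Luo and Barber [8] showed that black-box tests have little power to evaluate or compare algorithms near the full sample size. Closest to our lower bounds, Gastpar et al. [2] used about $2^m$ nearly orthogonal functions to show that the error of a learner trained on $m$ examples may be impossible to estimate. To our knowledge, the best unconditional guarantee against the best generated theory has not been determined.

The purpose of this paper is to determine it. Let $\mathrm{opt}$ be the expected error of the best of the $n$ generated theories. There are three main results.

- With a suitable tie-breaking rule, the greedy learner of [7] can have $\mathrm{opt}\le\delta$ while every method has worst-case error $\Omega(\min\{1,n\delta^{1/n}\})$, even with unlimited unlabeled data. No constant factor is possible, already for two windows (Theorem 3).
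- For the complete windowing algorithm with constant-free rules, the loss is exponential in the side of the lattice, for every tie-breaking rule (Theorem 4).
- For any known generating procedure and at least $2/\delta$ examples, $\mathrm{opt}\le\delta$ suffices to select a theory of expected error $O(\delta^{1/n}\ln^4(1/\delta))$. This takes $O(\delta^{-3})$ unlabeled examples (Theorem 7 and Corollary 11). With none, it is impossible (Proposition 5).

The last result is the most delicate. It needs no stability assumption and no bound on the capacity of the windows.

Section 2 fixes the model, section 3 proves the lower bounds, and section 4 proves the upper bound. Section 5 lists open questions.

## 2 WINDOW SELECTION

### 2.1 Basic Terminology

An *interpretation* is a set of ground atoms over a finite vocabulary. A *rule* is an existentially quantified conjunction of literals, and a *theory* is a disjunction of rules. The window $[x,k]$ allows rules with at most $x$ variables and $k$ literals.

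The procedure LEARN$(E,x,k)$ of [7] picks a rule with the least ratio of covered negatives to covered positives, preferring rules that cover more positives. Further ties are left unspecified. If the ratio is below 1, it adds the rule, deletes the covered examples, and repeats while positives remain.

The *windowing algorithm* [7, Figure 2] calls LEARN on the windows in lexicographic order. After each call, EXTRACT retains the initial rules that have no false positive. The positives they cover are removed, and the loop ends early if none remain. The theories generated in this way do not depend on the criterion used to choose among them.

### 2.2 Generators and Selectors

A training set $E$ is a sequence of $m$ independent examples from a distribution $D$ on interpretations with labels in $\{0,1\}$. The error of a classifier $g$ is $\epsilon(g)$. We write $d_D(g,g')$ for the probability that two classifiers disagree, and $d_U(g,g')$ for their rate of disagreement on a sequence $U$. Thus

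$$|\epsilon(g)-\epsilon(g')|\le d_D(g,g')\le\epsilon(g)+\epsilon(g').$$

**Definition 1.** *A* generator *maps each training set $E$ of size $m$ to classifiers $H_1(E),\dots,H_n(E)$. Its* optimum *is*

$$\mathrm{opt}=\mathbb E\,\min_i\epsilon(H_i(E)).$$

*A* selector *knows the generator, receives $E$ and independent unlabeled examples from $D$, and returns one of the $H_i(E)$.*

The windowing algorithm is a generator, with its last theory repeated if it stops early. Throughout, $n\ge2$, and constants in $O(\cdot)$ are absolute.

## 3 LOWER BOUNDS

Theorems 3 and 4 apply to every *method*: any randomized procedure that receives $E$, knows the distribution of interpretations exactly, and returns any classifier.

### 3.1 Hidden Coordinates

As in [2], we take about $2^m$ unrelated concepts. Let $I_b$, for $b\in\{0,1\}^N$, be distinct interpretations, and let $\mathbf 1=(1,\dots,1)$. For $1\le t\le N$, define $D_t$ as follows. With probability $\gamma$ it gives the *noisy* example $(I_{\mathbf 1},0)$. Otherwise it gives a *regular* example $(I_b,b_t)$ with $b$ uniform. The distribution of interpretations does not depend on $t$.

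A *rival* is an index $j\ne t$ with $b_j=b_t$ in every regular example of $E$. Given $c$ noisy examples, the number $Z$ of rivals is binomial with parameters $N-1$ and $2^{c-m}$.

**Lemma 2.** *Every method has expected error at least $\frac{1-\gamma}{4}\Pr[Z\ge1]$ under some $D_t$.*

*Proof.* Draw $t$ uniformly. Given $E$, it is uniform on the $Z+1$ indices that fit the regular examples. The errors of any classifier under two different indices sum to at least $(1-\gamma)/2$. When $Z\ge1$, average this inequality over pairs of fitting indices. □

**Theorem 3.** *Let $0<\delta\le1$ and $m\ge\log_2(2/\delta)$. There are a vocabulary, noise-free distributions $D_t$, and a window-dependent tie-breaking rule with the following properties. The theories $H_i=\mathrm{LEARN}(E,1,i)$, $1\le i\le n$, satisfy $\mathrm{opt}\le\delta$ under every $D_t$. Every method has expected error at least*

$$\tfrac1{64}\min\{1,\,n\delta^{1/n}\}$$

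*under some $D_t$.*

*Proof.* Use one constant and $N$ unary predicates. Let $I_b$ contain the $j$-th ground atom exactly when $b_j=1$, and take $\gamma=0$. Put

$$q^*=\min\{1,(n/e)(\delta/2)^{1/n}\},\qquad N=1+\lfloor q^*2^m\rfloor,\qquad q=(N-1)2^{-m}.$$

Since $q^*\ge\delta/2\ge2^{-m}$, we have $q^*/2\le q\le q^*$.

If $E$ contains a positive example, all atoms consistent with $E$ are tied as best rules. In window $[1,i]$, choose the $i$-th such atom when it exists. LEARN then returns that atom alone. So some window returns the target unless $Z\ge n$, and

$$\mathrm{opt}\le2^{-m}+q^n/n!\le\delta/2+(eq/n)^n\le\delta.$$

Lemma 2 gives error at least $(1-e^{-q})/4\ge q^*/16$. The claim follows because $e\,2^{1/n}<4$. □

The bound does not decrease with $m$, so an additive term tending to zero cannot rescue a constant factor.

### 3.2 Arbitrary Tie-Breaking

Theorem 3 exploits ties and runs LEARN separately in each window. We now treat the full algorithm, including EXTRACT, and allow any tie-breaking. The idea is to make each concept expressible in its own set of incomparable windows, as in a superimposed code [5].

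**Theorem 4.** *Let $h\ge2$ and $W=\binom h{\lfloor h/2\rfloor}$. Run the windowing algorithm from $[1,h+1]$ to $[h,2h]$ with constant-free rules. There is $\delta=\delta(h)>0$ such that, for all sufficiently large $m$, some vocabulary of arity at most $h$ and some distributions $D_t$ satisfy:*

1. *$\mathrm{opt}\le\delta$ under every $D_t$, however ties are broken;*
2. *every method has expected error at least $W\delta/10$ under some $D_t$.*

*Proof.* Set

$$\nu=15\ln(4W),\quad \gamma=\nu/m,\quad N=W\lceil e^{-1.8\nu}2^m/W\rceil,\quad \delta=2e^{-0.8\nu}/W.$$

Give each $j\le N$ a *type* $T_j\subseteq\{1,\dots,h\}$ of size $\lfloor h/2\rfloor$, using all types equally often. Let $k_i=2h+1-i$.

*The interpretations.* For each $j$ and each $i\in T_j$, create a *block* of $k_i$ new predicates of arity $i$. The block has one *witness* tuple. In $I_b$, all its predicates hold on this tuple if $b_j=1$, and none do otherwise. For each predicate $Q$ of the block, there are also $h+1$ *decoy* tuples on which all its predicates except $Q$ always hold. Tuples have distinct entries and are pairwise disjoint. Add $h$ spare constants. No other atoms hold.

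*The rules.* Suppose that a rule $R$ with at most $h$ variables is true in some $I_b$. In a satisfying substitution, move the constants of inactive witnesses injectively to unused spare constants. No literal changes value, and the new substitution also works in $I_{\mathbf 1}$. Hence **every rule that covers a positive example covers all noisy examples**.

Suppose further that $R$ belongs to $[i,k_i]$. There are two cases.

First, all predicates of some block $(j,i')$ may occur positively in $R$. Counting literals gives $i'\ge i$, and counting variables gives $i'\le i$. These atoms therefore make up all of $R$, and each uses all $i$ variables. Since tuples are disjoint, they have the same argument list. Thus $R$ computes $b_j$, where $i\in T_j$.

Otherwise, every block has a predicate that does not occur positively in $R$. Move the substitution, coordinate by coordinate, from each active witness it touches to an untouched decoy lacking that predicate. All literals remain true, and no witness is touched. So $R$ is true in every $I_b$.

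Consequently, the nonconstant functions of $b$ computed by rules of $[i,k_i]$ are exactly the $b_j$ with $i\in T_j$.

*The algorithm.* Suppose that $E$ has $c\ge1$ noisy examples, $P>c$ positives, and a regular negative. This fails with probability at most $e^{-\nu}+o(1)$ as $m\to\infty$. EXTRACT then retains nothing, so every window receives all of $E$. The least possible ratio is $c/P$, and only rules that fit all regular examples attain it.

If some $i\in T_t$ belongs to no rival's type, window $[i,k_i]$ therefore returns $b_t$, whose error is $\gamma$. Such an $i$ exists unless $Z\ge2$ or a rival has type $T_t$. With $q=N2^{c-m}$, this exception has conditional probability at most

$$q/W+\min\{1,q^2\}\le q/W+q^{3/2}.$$

*The estimates.* Since $c$ is binomial, $\mathbb E\,q^\theta\to\exp((2^\theta-1-1.8\theta)\nu)$ for each fixed $\theta>0$. The limit is $e^{-0.8\nu}$ for $\theta=1$ and at most $e^{-0.87\nu}$ for $\theta=3/2$. As $e^{-0.07\nu}\le1/(4W)$,

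$$\mathrm{opt}\le e^{-0.8\nu}/W+e^{-0.87\nu}+e^{-\nu}+o(1)\le\tfrac34\delta+o(1).$$

On the other hand, $1-e^{-y}\ge y-y^{3/2}$ gives $\Pr[Z\ge1\mid c]\ge(1-1/N)q-q^{3/2}$. Lemma 2 yields error at least $\frac7{32}e^{-0.8\nu}-o(1)=\frac7{64}W\delta-o(1)$. □

A $7\times7$ lattice thus already forces a factor larger than 3.

### 3.3 Selection without Unlabeled Data

For general generators, even a negligible optimum is of no use without unlabeled examples.

**Proposition 5.** *For all $m\ge1$ and $\delta>0$, there are a generator of two classifiers and a family of distributions with $\mathrm{opt}\le\delta$ on which every selector without unlabeled data has worst-case expected error at least $1/4-\delta$.*

*Proof.* Take a field of characteristic 2 and size $Q\ge m^2/\delta$, and write its elements as bit vectors in a basis. Let $\pi=bX^m+\pi'$, where $b\in\{0,1\}$ and $\deg\pi'<m$. To draw an example, choose a uniform element $a$. The label is the last bit of $\pi(a)$, and the interpretation encodes $a$ and the other bits.

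The sampled points $a_1,\dots,a_m$ are distinct except with probability $\delta/2$. They then determine one interpolating polynomial for each value of $b$. The generator returns the last-bit classifiers of these two polynomials, one of which is perfect.

For uniform $\pi$, such a sample leaves $b$ uniform, so the selector is wrong with probability $1/2$. The wrong classifier errs wherever the last bit of $\prod_i(a-a_i)$ is 1. For independent uniform $a,a_1,\dots,a_m$, this product is nonzero with probability at least $1-m/Q$, and is then uniform among nonzero elements. The expected error is thus at least $\frac12\left(\frac12(1-m/Q)-\frac\delta2\right)\ge\frac14-\delta$. □

## 4 SELECTION BY SIMULATION

We now show that the exponent in Theorem 3 is optimal. The selector hides the last $s$ examples and asks, for each candidate $g$, whether the generator would recover $g$ if $g$ labeled the remaining data. Any $n+1$ well-separated candidates that label these data alike cannot all be recovered. So few candidates pass this test, and the hidden examples can arbitrate among them.

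### 4.1 The Algorithm

Fix an integer $r$ with $100\le r\le m$, and let $L=\lceil\ln r\rceil+12$. The selector uses unlabeled sequences $V$ and $U$ of lengths $r$ and $r^{n+2}$. Write $E_s$ for the first $m-s$ examples of $E$, and $T^g$ for a sequence $T$ labeled by $g$. All ties are broken by fixed orders.

The *pool* $\mathcal G$ consists of the classifiers generated from $E_r$ followed by $V$, over all $2^r$ labelings of $V$. The device of trying every labeling is borrowed from [3].

**Definition 6.** *For $0\le s\le r$, let $T$ consist of $s$ independent uniform draws from $U$. The* recovery error *of $g$ is*

$$M_s(g)=\mathbb E_T\min_i d_U\big(g,\,H_i(E_s\,T^g)\big).$$

For each $s$, scan the pool by nondecreasing $M_s$. Make $g$ a *leader* unless an earlier leader lies within $d_U$-distance $8nM_s(g)$. Let $\lambda_s(g)$ be the first such leader, or $g$ itself if there is none. Then

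$$M_s(\lambda_s(g))\le M_s(g),\qquad d_U(g,\lambda_s(g))\le8nM_s(g).\tag{1}$$

Distinct leaders $g,g'$ satisfy $d_U(g,g')>8n\max\{M_s(g),M_s(g')\}$.

The *scales* are the numbers $\sigma=\frac12(1-1/L)^i$, $i\ge0$, that are at least $2L/r$. There are at most $L^2$ of them. A pair at $d_U$-distance $d>2L/r$ is *far*, and its scale is the least $\sigma\ge\min\{d,\frac12\}$. Thus $(1-1/L)\sigma<d\le2\sigma$, and $d\le\sigma$ when $\sigma<\frac12$.

For each scale, put

$$\ell=\lceil1/\sigma\rceil,\qquad \tau=\frac{\sigma}{4nL},\qquad v=1-\sigma(1+3/L),\qquad p=v^\ell.$$

We have $\ell\le3/(2\sigma)$ and $v\ge3/8$. From $\sigma\le-\ln v\le(1-v)/v\le10\sigma/3$, it follows that $e^{-5}\le p\le e^{-1}$.

*Level* $j\in\{0,\dots,L\}$ hides $s=j\ell\le3L/(2\sigma)\le r$ examples. At this level, $g$ is *certified* if

$$M_s(g)\le\frac{\tau p^{nj}}{8n}.$$

It is *accepted* if, in addition, $\lambda_s(g)$ is correct on the last $s$ examples of $E$.

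Figure 1 gives the algorithm. Steps 3 and 4 form a tournament in the manner of Birgé [1].

> **Input:** A generator, a training set $E$, and unlabeled sequences $V$ and $U$.
>
> 1. compute the pool, the recovery errors and the leaders;
> 2. for each $g\in\mathcal G$ and scale $\sigma$, let $\mathrm{score}_\sigma(g)$ be the least level at which $g$ is not accepted, or $L+1$ if there is none;
> 3. say that $g'$ *challenges* $g$ if they form a far pair, of scale $\sigma$, with $\mathrm{score}_\sigma(g')\ge\mathrm{score}_\sigma(g)$;
> 4. let $\rho(g)$ be the largest $d_U$-distance from $g$ to a challenger, or $2L/r$ if there is none, and choose $\hat g\in\mathcal G$ minimizing $\rho$;
> 5. return the theory $\hat H$ among $H_1(E),\dots,H_n(E)$ nearest to $\hat g$ in $d_U$.

**Figure 1:** SELECT$(E,V,U)$

**Theorem 7.** *For every generator and every integer $2\le r\le m$, there is a selector using $r+r^{n+2}$ unlabeled examples such that, for every $D$,*

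$$\mathbb E\,\epsilon(\hat H)=O\Big(n^2(\ln r)^4\big(\mathrm{opt}^{1/n}+1/r\big)\Big).$$

The bound is trivial for $r<100$. For larger $r$ we prove it for SELECT, after three lemmas.

### 4.2 Certified Leaders

The first two lemmas hold for arbitrary data, and all distances in them are $d_U$.

**Lemma 8.** *Suppose that $g_0,\dots,g_n$ all agree on a fraction at least $w$ of $U$.*

1. *If their pairwise distances exceed $\tau$, then $\sum_iM_s(g_i)\ge\tau w^s$.*
2. *If they are distinct leaders for $s$, then $w^s\le3/8$.*

*Proof.* Use the same $T$ for all of them, and let $X_i$ be the minimum in Definition 6 for $g_i$. With probability at least $w^s$, they label $T$ identically, so the generator returns the same $n$ theories. Two of the classifiers then share a nearest theory, and for this pair $X_i+X_{i'}\ge d_U(g_i,g_{i'})$. Taking expectations proves part 1.

For leaders, the same inequality forces $X_i>4nM_s(g_i)$ for some $i$. By Markov's inequality, this has probability at most $(n+1)/(4n)\le3/8$. □

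**Lemma 9.** *Fix a scale $\sigma$ and a level $j$, let $s=j\ell$, and let $g$ be certified. The certified $g'$ that form a far pair of scale $\sigma$ with $g$ have fewer than $n^2(L+1)$ distinct leaders $\lambda_s(g')$.*

*Proof.* By (1), each such leader is certified and lies within $\tau$ of its $g'$. Its distance from $g$ therefore exceeds $\tau$, and is at most $\sigma+\tau$ if $\sigma<\frac12$.

A ball of radius $\tau$ around a leader contains at most $n$ leaders. Otherwise its center and $n$ others would agree on a fraction at least $1-n\tau$ of $U$. Since $(1-n\tau)^s\ge1-n\tau s\ge5/8$, this contradicts part 2 of Lemma 8.

Let $K=n(L+1)$, and suppose there are at least $nK$ leaders. Greedily choose $K$ of them at pairwise distances above $\tau$, and add $g$. One of these $K+1$ classifiers, say $g_0$, has average distance at most $\sigma(1+1/L)$ to the others. If $\sigma<\frac12$, take $g_0=g$. If $\sigma=\frac12$, use Plotkin's count [9]: each point separates at most $(K+1)^2/4$ pairs, so the average distance over all pairs is at most $(K+1)/(2K)$.

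Choose $n$ of the other $K$ classifiers uniformly without replacement. At a point where $a$ of the $K$ disagree with $g_0$, the chosen ones all agree with $g_0$ with probability at least $\max\{0,1-a/(K-n)\}^n$. This function of $a$ is convex, and $K/(K-n)=1+1/L$. By Jensen's inequality, some choice agrees with $g_0$ on a fraction at least

$$\big(1-\sigma(1+1/L)^2\big)^n\ge v^n$$

of $U$. Part 1 of Lemma 8 now gives $\tau p^{nj}\le(n+1)\tau p^{nj}/(8n)$, which is false. □

### 4.3 The Error Bound

For the analysis, give $U$ and $V$ their unseen true labels. Let $g^*$ be the best theory generated from $E_r$ followed by the truly labeled $V$. Then $g^*\in\mathcal G$ and $\mathbb E\,\epsilon(g^*)=\mathrm{opt}$. Put $\eta=\mathrm{opt}+r^{-n}$.

**Lemma 10.** *For $0\le s\le r$, we have $\mathbb E\,M_s(g^*)\le(s+2)\eta$.*

*Proof.* The positions drawn for $T$ are distinct except with probability $s(s-1)/(2|U|)$. Fix distinct positions. Then $E_s$ followed by the truly labeled $T$ is an independent sample of size $m$, so its best theory $H^\circ$ has expected error $\mathrm{opt}$.

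As $g^*$ is independent of $U$, it mislabels a point of $T$ with probability at most $s\cdot\mathrm{opt}$. When it does not, the minimum in Definition 6 is at most $d_U(g^*,H^\circ)$. The other points of $U$ are independent of both classifiers, so this distance has expectation at most $2\,\mathrm{opt}+s/|U|$. The total is at most $(s+2)\mathrm{opt}+r^2/|U|$. □

*Proof of Theorem 7.* We may assume $\eta\le1$. Let $\Gamma$ be the event that $|d_U-d_D|\le1/r$ on all pairs from $\mathcal G$. Let $\Gamma'\subseteq\Gamma$ be the same event with the $H_i(E)$ added. These classifiers are independent of $U$, so by Hoeffding's inequality $\Gamma'$ fails with probability at most

$$n^2(2^r+1)^2e^{-2r^n}\le1/r.$$

Let $\mathcal F_s$ be the information in $E_s$, $U$ and the truly labeled $V$. It determines $\mathcal G$, $g^*$ and $\Gamma$, as well as $M_{s'}$ and $\lambda_{s'}$ for $s\le s'\le r$. The last $s$ examples are independent of $\mathcal F_s$.

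Fix a scale $\sigma$, and consider the following events.

- $\mathit{Chal}_\sigma$: $g^*$ has a challenger at this scale.
- $\mathit{Unc}_j$: $g^*$ is not certified at level $j$.
- $\mathit{Both}_j$: $g^*$ and some $g'$ forming a far pair of scale $\sigma$ with it are both accepted at level $j$.
- $\mathit{Err}$: at some level, the leader of $g^*$ misclassifies one of the examples hidden at that level.

Considering the possible scores of $g^*$ gives

$$\mathit{Chal}_\sigma\subseteq \mathit{Err}\cup \mathit{Unc}_0\cup\bigcup_{j=1}^{L}(\mathit{Unc}_j\cap \mathit{Both}_{j-1})\cup \mathit{Both}_L.\tag{2}$$

*Two accepted classifiers.* Let $s=j\ell$, condition on $\mathcal F_s$, and assume $\Gamma$. The event $\mathit{Both}_j$ requires $g^*$ to be certified. It also requires $\lambda_s(g^*)$ to agree, on the last $s$ examples, with one of the leaders counted in Lemma 9. By (1), their $d_D$-distance is at least

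$$(1-1/L)\sigma-2\tau-1/r\ge(1-2/L)\sigma.$$

Each such agreement has probability at most $(v+5\sigma/L)^s\le v^se^{5\sigma s/(Lv)}\le e^{20}p^j$. Hence

$$\Pr[\mathit{Both}_j\mid\mathcal F_{j\ell}]=O(n^2Lp^j)\quad\text{on }\Gamma.\tag{3}$$

*Failure of certification.* Put $z=(64n^2L^2\eta/\sigma^2)^{1/n}$. Since $n\ge2$, we have $\sigma z=O(L\eta^{1/n})$. Lemma 10, Markov's inequality and $s+2\le2L/\sigma$ give

$$\Pr[\mathit{Unc}_j]\le\min\{1,(z/p^j)^n\}\le\min\{1,(z/p^j)^2\}.$$

The event $\mathit{Unc}_j$ is determined by $\mathcal F_{(j-1)\ell}$, so this bound can be multiplied by (3) at level $j-1$. Summing two geometric series gives $\sum_j\min\{p^j,z^2/p^j\}=O(z)$. Since $p\ge e^{-5}$ and $p^L\le1/r$, the events in (2) other than $\mathit{Err}$ have total probability $O(n^2L(z+1/r))$ within $\Gamma$.

*An error of the leader.* On $\Gamma$, (1) gives $\epsilon(\lambda_s(g^*))\le\epsilon(g^*)+8nM_s(g^*)+1/r$. A union bound over levels and hidden examples, together with Lemma 10, yields

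$$\Pr[\mathit{Err}\cap\Gamma]=O\Big(\frac{nL^3\eta}{\sigma^2}+\frac{L^2}{\sigma r}\Big).$$

This probability is also at most 1. Using $\min\{\sigma,y/\sigma\}\le\sqrt y$, we obtain $\sigma\Pr[\mathit{Err}\cap\Gamma]=O(\sqrt{nL^3\eta}+L^2/r)$.

*Summing over scales.* Both $\sqrt\eta$ and $1/r$ are at most $\eta^{1/n}$. Therefore $\sigma\Pr[\mathit{Chal}_\sigma\cap\Gamma]=O(n^2L^2\eta^{1/n})$, and

$$\mathbb E[\rho(g^*)\mathbf 1_\Gamma]\le\frac{2L}r+\sum_\sigma2\sigma\Pr[\mathit{Chal}_\sigma\cap\Gamma]=O(n^2L^4\eta^{1/n}).$$

In every far pair, one member challenges the other. Hence $d_U(\hat g,g^*)\le\max\{\rho(\hat g),\rho(g^*)\}=\rho(g^*)$.

Finally, let $H^*$ be the best theory generated from $E$. Step 5 ensures $d_U(\hat H,H^*)\le2d_U(\hat g,H^*)$. On $\Gamma'$, the triangle inequality gives

$$\epsilon(\hat H)\le3\epsilon(H^*)+2\epsilon(g^*)+2\rho(g^*)+3/r.$$

Take expectations, add $1/r$ for the failure of $\Gamma'$, and use $\eta^{1/n}\le\mathrm{opt}^{1/n}+1/r$. □

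### 4.4 The Optimal Guarantee

For a given generator, consider the least expected error that a selector can guarantee over all $D$ with $\mathrm{opt}\le\delta$. Let $R_{n,m}(\delta)$ be the supremum of this quantity over vocabularies and generators.

**Corollary 11.** *For $0<\delta\le1/2$ and $m\ge2/\delta$,*

$$\tfrac1{64}\min\{1,n\delta^{1/n}\}\ \le\ R_{n,m}(\delta)\ \le\ O\big(\delta^{1/n}\ln^4(1/\delta)\big).$$

*The upper bound needs only $O(\delta^{-3})$ unlabeled examples.*

*Proof.* The lower bound is Theorem 3. The upper bound is trivial if $\delta>2^{-n}$. Otherwise, apply Theorem 7 with $r=\lceil\delta^{-1/n}\rceil$. Then $\ln r\le\frac2n\ln(1/\delta)$ and $r^{n+2}\le2^{n+2}\delta^{-1-2/n}\le4\delta^{-3}$. □

## 5 CONCLUSION

The conditional factor 3 of bias windowing cannot be made unconditional by changing the selection criterion or by adding unlabeled data. Unlabeled data nevertheless give a guarantee that holds for every generator and is impossible without them. For $n$ theories, its optimal exponent is $1/n$. These statements compare selection and learning at the same sample size, and the hard instances of Theorems 3 and 4 use vocabularies of size exponential in that sample size.

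Several questions remain. The logarithmic factor in Corollary 11 may be unnecessary. SELECT calls the generator a number of times exponential in $r$, and we do not know whether an efficient selector can match it. Finally, we have not determined the exact guarantee for the original windowing algorithm with a fixed tie-breaking rule.
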